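\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\deq}{\overset{d}{=}}
\newcommand{\ug}{\underline g}
\newcommand{\eop}{\hfill$\square$}
\begin{document}

\begin{center}
\textbf{On the limit laws for the delay of a periodic signal in white noise:\\ fractional Brownian motion gives the only posterior limits}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} A known periodic signal of finite energy, otherwise arbitrary, is observed with an unknown delay in small white noise. We prove that the error of a draw from the posterior distribution has a nondegenerate limit law, under some normalisation, if and only if the power spectrum of the signal is attracted to a stable law, of index $2H\in(0,2]$. The likelihood ratio and the Bayesian and maximum likelihood estimators then have the same limits as in the cusp model with Hurst parameter $H$ (the regular model if $H=1$). We also prove converse theorems for each estimator alone. They assume convergence of second moments for the Bayesian estimator, and a mean-square H\"older condition of any positive order on the signal for the maximum likelihood estimator. The tail of the limit law then determines $H$, and the same spectral condition is necessary if $H\le 1/2$ or $H=1$; for an estimator alone the range $1/2<H<1$ remains open. In particular, under these assumptions either estimator is asymptotically normal if and only if the truncated Fisher information is slowly varying.

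\bigskip

\textbf{1. Introduction and main results.} Limit theorems for Bayesian estimators (BE) and maximum likelihood estimators (MLE) are usually proved by the method of Ibragimov and Khasminskii \cite{IK}, which derives them from convergence of the normalised likelihood ratio process (NLRP). In models with a cusp the NLRP converges to
\[
Z^{(H)}_u=\exp\{W^H_u-|u|^{2H}/2\},\qquad u\in\R,
\]
where $W^H$ is a standard two-sided fractional Brownian motion (fBm), and the normalised errors of the BE and the MLE converge to
\[
\zeta_H=\frac{\int uZ_u^{(H)}du}{\int Z_u^{(H)}du},\qquad \xi_H=\arg\max_u Z_u^{(H)} .
\]
The value $H=1$ is the regular case, in which $\zeta_1=\xi_1$ is standard normal.

Daniels \cite{Dan} studied cusps mild enough to preserve asymptotic efficiency, and Prakasa Rao \cite{PR} found the limit $\xi_H$, $1/2<H<1$, for independent observations. For signals in white noise, Chernoyarov, Dachian and Kutoyants \cite{CDK} obtained both limits with $1/2<H<1$. Kordzakhia, Kutoyants, Novikov and Hin \cite{KKNH} showed that every $H\in(0,1)$ occurs, and that the asymmetry of the cusp affects only the scale. The survey \cite{DKKN} describes several other models with the same limits.

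These results give sufficient conditions. We ask whether the list of limits in \cite{KKNH}, together with the normal one, is complete, and for exactly which signals a limit exists. If the NLRP is assumed to converge, its limit can be identified by a scaling argument of Lamperti's type \cite{Lam}; see Strasser \cite{Str}, and Pflug \cite{Pf} for the statistical role of fBm. The conditions for convergence of posteriors in \cite{GGS} also presuppose a convergent NLRP. Here we assume only that one real random variable converges in law, and we recover the likelihood from it.

Consider the observations
\begin{equation}\label{model}
dX_t=S(t-\theta)\,dt+\varepsilon\,dw_t,\qquad 0\le t\le 1,\quad \theta\in\R/\mathbb Z .
\end{equation}
Here $w$ is a standard Brownian motion, and $S(t)=\sum_kc_ke^{2\pi ikt}$ is a known real signal with least period $1$ and $\|S\|^2=\sum|c_k|^2<\infty$. Observing $n$ periods in unit noise amounts to $\varepsilon=n^{-1/2}$. Write $S_\theta=S(\cdot-\theta)$, and represent differences of delays in $[-1/2,1/2)$. The likelihood is proportional to $L(\vartheta)=\exp\{\varepsilon^{-2}\int_0^1S_\vartheta\,dX\}$.

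We take the uniform prior. Let $\theta^*_\varepsilon$ be a draw from the posterior distribution. Let $\tilde\theta_\varepsilon$ be the BE for quadratic loss, with any ties broken equivariantly by randomisation. Let $\hat\theta_\varepsilon$ be the MLE, which is defined when $L$ is continuous. The laws of the three errors do not depend on $\theta$. We say that an error $\theta_\varepsilon-\theta$ \emph{has a limit law} if, for some numbers $\varphi_\varepsilon>0$,
\begin{equation}\label{lim}
(\theta_\varepsilon-\theta)/\varphi_\varepsilon\dto T\quad(\varepsilon\to0),\qquad \PP(T\ne0)>0 .
\end{equation}
Nothing else is assumed about $\varphi_\varepsilon$ or $T$.

Define the squared distance between shifts and the truncated Fisher information by
\[
D(u)=\|S_u-S\|^2=2\sum_k|c_k|^2(1-\cos2\pi ku),\qquad \mathcal F(N)=\sum_{|k|\le N}(2\pi k)^2|c_k|^2 .
\]
For $H\in(0,1]$ consider the condition
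\begin{equation*}
D\ \text{is regularly varying at zero with index }2H. \tag{$\mathrm R_H$}
\end{equation*}
The function $1-D/(2\|S\|^2)$ is the characteristic function of the power spectrum, that is, of the law with mass $|c_k|^2/\|S\|^2$ at $2\pi k$. Thus $(\mathrm R_H)$ says that the power spectrum is attracted to the symmetric stable law of index $2H$. Equivalently, $\mathcal F$ is regularly varying at infinity with index $2-2H$; see \cite[XVII.5]{Fel}.

Our first result is a uniqueness theorem for limit experiments. A \emph{variogram} is a continuous function $g(u)=\E\,G(u)^2$, where $G$ is a centred Gaussian process on $\R$ with stationary increments and $G(0)=0$. Let $\mathcal V$ be the class of nonzero variograms such that, for some $K\ge1$ and $\delta>0$,
\begin{equation}\label{P}
g(y)\le K(y/x)^\delta g(x),\qquad 0<y\le x .
\end{equation}
For $g\in\mathcal V$ let $\Pi_g$ be the random probability measure with density proportional to $e^{G-g/2}$. Let $\eta(g)$ be a draw from $\Pi_g$, let $\zeta(g)$ be its mean, and let $\xi(g)$ be its mode. For $g(u)=|u|^{2H}$ we write $\eta_H=\eta(g)$; the other two variables are then $\zeta_H$ and $\xi_H$.

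\textbf{Theorem 1.} \textit{If $g_0,g_1\in\mathcal V$ and $\eta(g_0)\deq\eta(g_1)$, then $g_0=g_1$.}

The main result makes no assumption on the signal beyond those in (\ref{model}).

\textbf{Theorem 2.} \textit{The error $\theta^*_\varepsilon-\theta$ has a limit law if and only if $(\mathrm R_H)$ holds for some $H\in(0,1]$. In that case choose $\varphi_\varepsilon\in(0,1/2]$ with $D(\varphi_\varepsilon)=\varepsilon^2$. Then the NLRP $L(\theta+\varphi_\varepsilon u)/L(\theta)$ converges in law to $Z^{(H)}_u$ in the topology of locally uniform convergence, and}
\[
\frac{\theta^*_\varepsilon-\theta}{\varphi_\varepsilon}\dto\eta_H,\qquad
\frac{\tilde\theta_\varepsilon-\theta}{\varphi_\varepsilon}\dto\zeta_H,\qquad
\frac{\hat\theta_\varepsilon-\theta}{\varphi_\varepsilon}\dto\xi_H ,
\]
\textit{with convergence of all moments.}

If the rescaled posterior converges in law to any random probability measure other than the point mass at zero, then $\theta^*_\varepsilon-\theta$ has a limit law. So, up to scale, the cusp posteriors and the normal posterior are the only possible limits.

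Next we assume convergence of just one point estimator. We work under one of two hypotheses.

\textbf{(B)} The BE satisfies (\ref{lim}), and $\E(\tilde\theta_\varepsilon-\theta)^2/\varphi_\varepsilon^2\to\E T^2<\infty$.

\textbf{(M)} $D(u)=O(|u|^\beta)$ for some $\beta>0$, and the MLE satisfies (\ref{lim}).

\textbf{Theorem 3.} \textit{Assume} (B) \textit{or} (M). \textit{Then $\Psi(x)=-\log\PP(|T|\ge x)$ is regularly varying at infinity with an index $2H\in(0,2]$, and}
\[
D(u)=|u|^{2H+o(1)}\quad(u\to0),\qquad \varphi_\varepsilon=\varepsilon^{1/H+o(1)} .
\]
\textit{Moreover, $(\mathrm R_H)$ holds in each of the following cases:}

(i) \textit{$H\le1/2$;}

(ii) \textit{$H=1$;}

(iii) (M) \textit{holds, and the convergence (\ref{lim}) is joint with convergence in law of the likelihood ratio statistic $\log(L(\hat\theta_\varepsilon)/L(\theta))$.}

\textit{In these cases $T$ is distributed as a constant multiple of $\zeta_H$ under} (B), \textit{and of $\xi_H$ under} (M).

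We have not been able to decide whether (B) or (M) alone implies $(\mathrm R_H)$ when $1/2<H<1$. Case (ii) gives an analogue of the classical criterion for attraction to the normal law.

\textbf{Corollary.} \textit{The following are equivalent:} (a) \textit{$\mathcal F$ is slowly varying;} (b) \textit{$\theta^*_\varepsilon-\theta$ has a normal limit law;} (c) \textit{hypothesis} (B) \textit{holds with $T$ normal;} (d) \textit{hypothesis} (M) \textit{holds with $T$ normal. When they hold, the quadratic risk of the MLE is asymptotic to the minimax risk.}

The sufficiency of $(\mathrm R_H)$ follows by the methods of \cite{IK,KKNH}; the new content is necessity. Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4, respectively. Section 5 contains examples.

\bigskip

\textbf{2. Gaussian limit experiments.}

For a variogram $g$ the function $\sqrt g$ is subadditive, and $G$ has covariance
\[
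\Sigma(u,v)=\tfrac12\big(g(u)+g(v)-g(u-v)\big).
\]
We put $\ug(x)=\inf_{|u|\ge x}g(u)$. We use Dudley's entropy bound and the Borell--TIS inequality \cite[Theorems 1.3.3 and 2.1.1]{AT}. The latter states that an a.s.\ bounded separable centred Gaussian process with variances at most $\sigma^2$ has $m=\E\sup<\infty$ and $\PP(\sup>m+t)\le e^{-t^2/(2\sigma^2)}$. A continuous Gaussian process on a $\sigma$-compact metric space, all of whose increments have positive variance, has a.s.\ at most one maximiser \cite[Lemma 2.6]{KP}. The letters $c,C$ denote positive constants.

\textbf{Lemma 1.} \textit{Let $1\le l\le\infty$. Let a variogram $g$ satisfy (\ref{P}) for $x\le l$, with $1/K\le g(1)\le K$. On $[-l,l]$, let $\Pi$ be the probability measure with density proportional to $e^{G-g/2}$, and let $\xi$ be its mode. Then}
\[
\E\,\Pi(|u|>r)+\PP(|\xi|>r)\le Ce^{-cr^\delta},
\]
\textit{where $c,C$ depend only on $K,\delta$. If $l=\infty$, then $G(u)/g(u)\to0$ a.s.\ as $|u|\to\infty$.}

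\textbf{Proof.} On $[-1,1]$ we have $g(u)\le K^2|u|^\delta$. So $G$ has a continuous version, and its expected supremum over any unit interval is at most $C$. For $1\le j\le|u|\le\min(j+1,l)$, condition (\ref{P}) and subadditivity give $cj^\delta\le g(j)/K\le g(u)\le Cg(j)$. Apply the Borell--TIS inequality on these intervals and sum over $j$. For each $\tau>0$ we obtain
\[
\PP\big(|G(u)|>\tau g(u)\text{ for some } r\le|u|\le l\big)\le C_\tau e^{-c_\tau r^\delta}.
\]
This proves the last assertion. Now take $\tau=1/4$ and $r$ large. Outside an event of probability $Ce^{-cr^\delta}$, we have $G-g/2\le-c_1|u|^\delta$ for $r\le|u|\le l$, and $G-g/2\ge-c_1r^\delta/2$ on $[-1,1]$. Both bounds follow. \eop

Write $\langle\cdot\rangle$ for the average over independent draws $u_0,u_1,\dots$ from $\Pi_g$. The next lemma is a form of the Nishimori identity \cite{Iba}. For fBm this change of measure was used in \cite{NKL}.

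\textbf{Lemma 2.} \textit{Let $g\in\mathcal V$. Let $f$ be measurable, of polynomial growth, and invariant under a common shift of its arguments. Then $\E\langle f(u_0,u_1,\dots,u_n)\rangle=\E\langle f(0,u_1,\dots,u_n)\rangle$.}

\textbf{Proof.} Let $p$ be the density of $\Pi_g$ and $Z=e^{G-g/2}$, so that $p(v)=Z_v\,p(0)$. Under $Z_v\,d\PP$ the process $G$ acquires the mean $\Sigma(\cdot,v)$, and
\begin{equation}\label{shift}
\Sigma(u,v)-g(u)/2=g(v)/2-g(u-v)/2 .
\end{equation}
By stationarity of increments, $p$ then has the original law of $p(\cdot-v)$. Therefore
\[
\int\E\big[Z_v\,p(0)\langle f(v,u_1,\dots,u_n)\rangle\big]dv
=\int\E\big[p(-v)\langle f(v,u_1+v,\dots,u_n+v)\rangle\big]dv .
\]
These are the two sides of the identity. \eop

\textbf{Proof of Theorem 1.} Put $\Delta=g_1-g_0$, $Q=\Sigma_1-\Sigma_0$ and $g_t=g_0+t\Delta$. With $G_0$ and $G_1$ independent, the process $G_t=\sqrt{1-t}\,G_0+\sqrt t\,G_1$ has variogram $g_t$. Lemma 1 applies to $g_t$ uniformly in $t\in[0,1]$. Let $Y_t=G_t-g_t/2$, and let a dot denote $\partial/\partial t$.

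First restrict $\Pi_{g_t}$ to a finite interval $[-l,l]$ and normalise it. For $0<t<1$,
\[
\frac d{dt}\E\langle\Delta(u_1)\rangle_t=\E\big\langle\Delta(u_1)\big(\dot Y_t(u_1)-\dot Y_t(u_2)\big)\big\rangle_t .
\]
We have $\E\,\dot G_t(u)G_t(v)=Q(u,v)/2$ and $Q(u,u)=\Delta(u)$. Write $Q_{ij}=Q(u_i,u_j)$. Gaussian integration by parts replaces $\dot G_t(u_1)$ by $(Q_{11}-Q_{12})/2$, and $\dot G_t(u_2)$ by $(Q_{12}+Q_{22}-2Q_{23})/2$. The diagonal terms cancel against the drift. So the derivative equals $\E\langle\Delta(u_1)(Q_{23}-Q_{12})\rangle_t$, that is,
\[
-\tfrac12\,\E\big\langle\Delta(u_1)\big[\Delta(u_1)-\Delta(u_3)-\Delta(u_1-u_2)+\Delta(u_2-u_3)\big]\big\rangle_t .
\]
Integrate in $t$ and let $l\to\infty$. This is justified by Lemma 1, since $|\Delta(u)|\le C(1+u^2)$. By Lemma 2 we may then replace $\Delta(u_1)$ and $\Delta(u_3)$ by $\Delta(u_1-u_0)$ and $\Delta(u_3-u_0)$.

Averaging the square bracket over $u_2,u_3$ gives $\Delta(u_1-u_0)-a_t(u_0)-a_t(u_1)$, where
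\[
a_t(u)=\langle\Delta(u-u_2)\rangle_t-\tfrac12\langle\Delta(u_2-u_3)\rangle_t .
\]
This kernel has mean zero in each of $u_0$ and $u_1$ separately. Hence
\begin{equation}\label{key}
\E\Delta(\eta(g_0))-\E\Delta(\eta(g_1))=\frac12\int_0^1\E\big\langle[\Delta(u_1-u_0)-a_t(u_0)-a_t(u_1)]^2\big\rangle_t\,dt .
\end{equation}
By assumption the left side is zero. The measure $\Pi_{g_t}$ has a positive density and $a_t$ is continuous. So for some $t$ and some realisation, $\Delta(u-v)=a_t(u)+a_t(v)$ for all $u,v$. Taking $u=v$ gives $a_t=0$, and thus $\Delta=0$. \eop

\textbf{Remark 1.} Identity (\ref{key}) is a version, for a flat prior, of the concavity of mutual information in Gaussian channels; see Payar\'o and Palomar \cite{PP}. Deducing uniqueness from strict concavity follows the pattern of the Hohenberg--Kohn theorem \cite{HK}.

\bigskip

\textbf{3. Limit laws of the posterior distribution.}

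Put $s=1/\varepsilon$ and rescale the observation to $d\bar X=sS_\theta\,dt+dw$. Denote the errors of $\theta^*,\tilde\theta,\hat\theta$ by $U_s,\tilde U_s,\hat U_s$, and write $\varphi(s)$ for $\varphi_\varepsilon$. We may take $\theta$ uniformly distributed, and then $(\theta^*,\bar X)\deq(\theta,\bar X)$. The function $D$ is a variogram, it is positive on $(0,1/2]$, and $\log(L(\theta+u)/L(\theta))$ is the process $G-g/2$ with $g=s^2D$. We need five elementary facts.

\emph{Consistency.} Finitely many indices $k$ with $c_k\ne0$ have greatest common divisor $1$. The corresponding empirical Fourier coefficients give a consistent estimator. Its distances from $\theta$ and from $\theta^*$ have the same law, so $U_s\to0$ in probability. If $L$ is continuous, then $D(\hat U_s)=O_P(1/s)$, so $\hat U_s\to0$ as well.

\emph{Two-point bound.} Testing $\theta=0$ against $\theta=v$ shows that each of the three errors $T_s$ satisfies
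\begin{equation}\label{two}
\PP(|T_s|\ge v/2)\ge\Phi\big(-s\sqrt{D(v)}/2\big),\qquad0<v\le1/2,
\end{equation}
where $\Phi$ is the standard normal distribution function.

\emph{The BE is close to the posterior mean.} Let $\langle\cdot\rangle$ be the posterior average of $u=\vartheta-\theta$. Minimality and the triangle inequality give $|\tilde U_s|\le2\langle u^2\rangle^{1/2}$. The first-order condition says that $u-\tilde U_s$, reduced modulo $1$, has posterior mean zero. The reduction acts only where the real difference has modulus at least $1/2$. By Chebyshev's inequality,
\begin{equation}\label{mean}
|\tilde U_s-\langle u\rangle|\le4\langle(u-\tilde U_s)^2\rangle\le36\langle u^2\rangle .
\end{equation}

\emph{Stability.} Suppose two joint laws of parameter and data are at total variation distance $d$. Then the mean distance between their posteriors is at most $2d$, so the laws of the errors of their posterior draws are at distance at most $3d$. The distance between two white noise laws is at most the $L^2$ distance between their drifts. In particular the law of $U_s$ and the Bayes risk $\E\tilde U_s^2$ are continuous in $s$. So is the law of $\hat U_s$, because the MLE is a function of $\bar X$ that does not involve $s$.

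\emph{Continuous normalisation.} If $T_s=U_s$ or $T_s=\hat U_s$ satisfies (\ref{lim}), we may assume that $\varphi$ is continuous for large $s$. Indeed, the equation $\E\arctan(|T_s|/y)=\E\arctan|T|$ then has a unique root $y$. It is continuous in $s$ and asymptotic to $\varphi(s)$.

Below, ``$D$ satisfies (\ref{P})'' refers to the range $x\le1/2$. By continuity and positivity it is enough to check it for small $x$.

\textbf{Proposition 1.} \textit{Let $D$ satisfy (\ref{P}). Every sequence $x_n\downarrow0$ has a subsequence along which $D(x_n\cdot)/D(x_n)$ converges locally uniformly to some $g\in\mathcal V$, with the same $K,\delta$. If also $s_n^2D(x_n)=b^2>0$, then the NLRP at scale $x_n$ converges in law to $\exp(bG-b^2g/2)$, and}
\[
U_{s_n}/x_n\dto\eta(b^2g),\qquad\tilde U_{s_n}/x_n\dto\zeta(b^2g),\qquad\hat U_{s_n}/x_n\dto\xi(b^2g),
\]
\textit{with all moments. None of these limits is a.s.\ zero. The last convergence is joint with that of the likelihood ratio statistic to $\max(bG-b^2g/2)$.}

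\textbf{Proof.} The variograms $g_n=D(x_n\cdot)/D(x_n)$ satisfy $g_n(u)\le K|u|^\delta$ on $[-1,1]$, and $\sqrt{g_n}$ is subadditive. The Arzel\`a--Ascoli theorem gives $g$, and Kolmogorov's criterion gives convergence of the Gaussian processes on compact intervals. Lemma 1 with $l=1/(2x_n)$ controls the posterior and the maximiser outside compact intervals, uniformly in $n$. The stated convergences follow, using uniqueness of the limiting maximiser for the MLE and (\ref{mean}) for the BE. The limits are nonzero by (\ref{two}). \eop

Let $\mathcal G$ be the set of limits $g$ in Proposition 1. Suppose that $D$ satisfies (\ref{P}) and that one of the errors satisfies (\ref{lim}). Let $T(g)$ be the corresponding variable among $\eta(g),\zeta(g),\xi(g)$. By convergence of types, for all $g\in\mathcal G$ and $b>0$ there is $\lambda=\lambda(g,b)>0$ with
\begin{equation}\label{type}
T(b^2g)\deq\lambda T .
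\end{equation}

For an arbitrary signal the rescaled variograms need not be relatively compact, because energy may lie at frequencies far above the resolution of the posterior. The next result excludes this.

\textbf{Proposition 2.} \textit{Let $\varphi$ be continuous and positive. Suppose that $U_s/\varphi(s)$ is tight as $s\to\infty$, and does not tend to zero in probability along any sequence $s_n\to\infty$. Then $D$ satisfies (\ref{P}).}

\textbf{Proof.} By consistency, $\varphi(s)\to0$. There are $0<p<\Phi(-1/2)$, $R\ge1$ and $M\ge2$ such that, for large $s$,
\begin{equation}\label{pR}
\PP\big(|U_s|\ge R\varphi(s)/M\big)\ge2p,\qquad\PP\big(|U_s|\ge R\varphi(s)\big)\le p .
\end{equation}
By (\ref{two}),
\begin{equation}\label{low}
s^2D(2R\varphi(s))\ge1 .
\end{equation}
Write $D(u)=\int(1-\cos\omega u)\,\mu(d\omega)$, where $\mu$ is a finite measure on $(0,\infty)$. Set
\[
J(x)=\int_{\omega\le1/x}\omega^2x^2\,\mu(d\omega),\qquad V(x)=\int\min(1,\omega^2x^2)\,\mu(d\omega).
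\]
The function $V$ is nondecreasing, and for $A\ge1$,
\begin{equation}\label{V}
D(x)\le2V(x),\qquad V(Ax)\le A^2V(x),\qquad V(x)\le M^2\sum_{j\ge0}J(M^{-j}x).
\end{equation}

\textbf{Step 1.} \emph{For large $s$ we have $s^2J(\varphi(s))\le C$.}

Suppose that $s_n\to\infty$ and $s_n^2J(x_n)\to\infty$, where $x_n=\varphi(s_n)$. Choose $t_n\ge s_n$ with $\varphi(t_n)=x_n/R$, and consider the observation with $s=t_n$. For the set $E=\{1/M\le|u|\le1\}$, (\ref{pR}) gives $\PP(U_{t_n}/x_n\in E)\ge p$.

Let $S^n$ be the part of $S$ with frequencies $2\pi|k|\le1/x_n$, and let $\ell_n(\vartheta)=\int S^n_\vartheta\,d\bar X$. Call $\vartheta$ \emph{dominant} if $\ell_n(\vartheta)>\ell_n(\vartheta+x_nu)$ for all $u\in E$. We have
\[
\frac{\ell_n(\theta+x_nu)-\ell_n(\theta)}{\sqrt{J(x_n)}}=G_n(u)-\tfrac12t_n\sqrt{J(x_n)}\,g_n(u),
\]
where $G_n$ has variogram
\[
g_n(u)=J(x_n)^{-1}\int_{\omega\le1/x_n}(1-\cos\omega x_nu)\,\mu(d\omega).
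\]
Here $g_n(u)\le u^2/2$ everywhere, and $g_n(u)\ge u^2/3$ on $[-1,1]$. So $\sup_EG_n$ is tight, while the drift tends to $-\infty$ uniformly on $E$. Thus $\theta$ is dominant with probability tending to one. Since $(\theta^*,\bar X)\deq(\theta,\bar X)$, the same holds for $\theta^*$. As $E$ is symmetric, two dominant points cannot differ by an element of $x_nE$. Hence $\PP(U_{t_n}/x_n\in E)\to0$, a contradiction.

\textbf{Step 2.} \emph{If $s$ is large, $s'>s$ and $\varphi(s')=\varphi(s)/M$, then $(s'-s)\sqrt{V(\varphi(s))}\ge c$.}

Put $x=\varphi(s)$. By (\ref{pR}), the laws of $U_s$ and $U_{s'}$ are at total variation distance at least $p$. Give the observer the additional value $\theta^\circ=\theta+N$, where $N$ is independent and uniform on $[-Ax,Ax]$, and $Ax<1/2$. For $t\in\{s,s'\}$ let $U_t^\circ$ be the error of a draw from the new posterior.

The new posterior is the old one conditioned on the arc $\{|\vartheta-\theta^\circ|\le Ax\}$. The distance between the laws of $U_t$ and $U_t^\circ$ is therefore at most the expected old posterior mass outside this arc, which is at most
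\[
\PP(|U_t-N|>Ax)\le\E\min\big(1,|U_t|/(2Ax)\big).
\]
By tightness we can fix $A\ge1$ so that this is at most $p/4$ for both values of $t$ and all large $s$.

In the experiment with $t=s'$, subtract $(s'-s)S_{\theta^\circ}$ from the drift of the observation. This is an invertible transformation of the data, so the posterior does not change. The drift becomes $sS_\theta+(s'-s)(S_\theta-S_{\theta^\circ})$. By (\ref{V}), it differs from $sS_\theta$ by at most $(s'-s)A\sqrt{2V(x)}$ in norm. Stability now gives
\[
p\le p/2+3(s'-s)A\sqrt{2V(x)} .
\]

\textbf{Step 3.} Take any large $s_0$. Put $x_j=M^{-j}\varphi(s_0)$, and choose $s_0<s_1<\cdots$ with $\varphi(s_j)=x_j$. Step 2 and monotonicity of $V$ give $s_j\ge s_0+cj/\sqrt{V(x_0)}$. By (\ref{V}) and Step 1,
\[
V(x_0)\le C\sum_{j\ge0}s_j^{-2}\le C\Big(\frac1{s_0^2}+\frac{\sqrt{V(x_0)}}{c\,s_0}\Big).
\]
This quadratic inequality bounds $s_0\sqrt{V(x_0)}$. As $s_0$ was arbitrary, $s\sqrt{V(\varphi(s))}\le B$ for all large $s$, with $B$ a constant.

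Step 2 now improves to $s_{j+1}\ge(1+c/B)s_j$. Together with (\ref{low}), this gives
\[
V(x_j)\le B^2s_j^{-2}\le B^2(1+c/B)^{-2j}D(2Rx_0).
\]
Every small $x$ equals $2Rx_0$ for some large $s_0$. For $y\le x$ take $j=\lfloor\log_M(x/y)\rfloor$. Then (\ref{V}) gives $D(y)\le8R^2V(x_j)$, and (\ref{P}) follows. \eop

\textbf{Proof of Theorem 2.} Under $(\mathrm R_H)$, Potter's bounds \cite[Theorem 1.5.6]{BGT} give (\ref{P}) for $D$ with any $\delta<2H$, and $\mathcal G=\{|u|^{2H}\}$. Proposition 1 then gives all the stated convergences.

Conversely, let $U_s$ have a limit law $T$. We may take $\varphi$ continuous, so Proposition 2 applies and (\ref{type}) holds. Since $\eta(g(\lambda\cdot))\deq\eta(g)/\lambda$, each variogram $\gamma=b^2g(\lambda(g,b)\,\cdot)$ satisfies $\eta(\gamma)\deq T$. By Theorem 1, $\gamma$ does not depend on $g\in\mathcal G$ or on $b$.

It follows that for every $a>0$ there is $r_a>0$ with $a\gamma=\gamma(r_a\cdot)$. The function $\gamma$ is continuous and vanishes only at zero. Hence $r_a$ is unique, and $r_a>1$ for $a>1$. So $a\mapsto r_a$ is multiplicative and increasing, which gives $r_a=a^{1/(2H)}$ for some $H>0$. Thus $\gamma(u)=\gamma(1)|u|^{2H}$, and $H\le1$ by subadditivity of $\sqrt\gamma$. Every $g\in\mathcal G$ is a dilation of $\gamma$ with $g(1)=1$, so $\mathcal G=\{|u|^{2H}\}$. By the compactness in Proposition 1, this is $(\mathrm R_H)$. \eop

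\textbf{Remark 2.} By consistency, a continuous positive prior density changes the posterior by $o_P(1)$ in total variation. The criterion of Theorem 2 therefore holds for every such prior, at each fixed $\theta$.

\bigskip

\textbf{4. Limit laws of the BE and the MLE.}

\textbf{Proposition 3.} \textit{Under} (B) \textit{or} (M), \textit{$D$ satisfies (\ref{P}).}

\textbf{Proof.} Under (B) we may take $\varphi(s)^2=\E\tilde U_s^2/\E T^2$, which is continuous and tends to zero. The differences $\theta^*-\tilde\theta$ and $\theta-\tilde\theta$ have the same law, so $\E U_s^2\le4\E\tilde U_s^2$. Thus $U_s/\varphi(s)$ is bounded in $L^2$. By (\ref{mean}), $\liminf\E|U_s|/\varphi(s)\ge\E|T|>0$. So Proposition 2 applies.

Now assume (M), with $\varphi$ continuous.

\textbf{Step 1.} Fix $\delta\in(0,\beta)$. Call $x\in(0,1/2]$ a \emph{record} if $D(y)\le(y/x)^\delta D(x)$ for all $0<y\le x$. This is a one-sided version of a P\'olya peak \cite[\S2.5]{BGT}. A maximiser of $D(y)/y^\delta$ on $(0,x]$ is a record, so there are arbitrarily small records.

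Let $x_n\to0$ be records. Along a subsequence, $g_n=D(x_n\cdot)/D(x_n)$ converges locally uniformly to a variogram $g$ with $g(1)=1$. The associated processes $G_n$ converge in law to $G$, as in Proposition 1. Call such a $g$ a \emph{record limit}.

For $\lambda>0$ choose $s_n$ with $\varphi(s_n)=\lambda x_n$. Let $b=b(\lambda)\in[0,\infty]$ be a limit point of $b_n=s_n\sqrt{D(x_n)}$. The variable $\hat U_{s_n}/x_n$ maximises $G_n-b_ng_n/2$ and converges in law to $\lambda T$. At a maximiser $g_n\le2G_n/b_n$, so $b=\infty$ would force $g(\lambda T)=0$ a.s. The zeros of $g$ form a proper closed subgroup of $\R$, which is discrete. As $\PP(T\ne0)>0$, we conclude that $b(\lambda)<\infty$ for all small $\lambda$.

For these $\lambda$, (\ref{two}) gives
\begin{equation}\label{twolim}
\PP(\lambda|T|\ge v/2)\ge\Phi\big(-b\sqrt{g(v)}/2\big),\qquad v>0 .
\end{equation}
Hence $b>0$ and $g(v)\to\infty$ as $v\to\infty$, so $g$ vanishes only at zero. It also follows that $b(\lambda)\to\infty$ as $\lambda\to0$.

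Passing to a joint subsequential limit, we see that $G-bg/2$ has a maximiser on $\R$ distributed as $\lambda T$. In particular $\sup_{|u|\ge x}G/g<\infty$ a.s.\ for each $x>0$, and
\[
\PP(\lambda|T|\ge x)\le\PP\Big(\sup_{|u|\ge x}G/g\ge b/2\Big).
\]
The Borell--TIS inequality and (\ref{twolim}) yield
\[
\frac{\ug(x)}8\le\liminf_{\lambda\to0}\frac{\Psi(x/\lambda)}{b(\lambda)^2}\le\limsup_{\lambda\to0}\frac{\Psi(x/\lambda)}{b(\lambda)^2}\le\frac{\ug(2x)}8 .
\]
So $\psi(r)=\liminf_{y\to\infty}\Psi(ry)/\Psi(y)$ satisfies
\[
\ug(rx)/\ug(2x)\le\psi(r)\le\ug(2rx)/\ug(x).
\]
The first inequality shows that $\psi(r)\to\infty$. By the second, there is $A\ge2$, depending only on the law of $T$, such that
\begin{equation}\label{dbl}
\ug(Ax)\ge4\ug(x)\quad\text{for all $x>0$ and all record limits $g$.}
\end{equation}

\textbf{Step 2.} Fix $x>0$. For $j\ge0$ choose $v_j\ge A^{-j}x$ with $g(v_j)=\ug(A^{-j}x)$. By (\ref{dbl}), $v_j<A^{1-j}x$ and $g(v_j)\le4^{-j}g(x)$. Successive division with remainder writes any $y\in[0,A^{-k}x]$ as $\sum_{j\ge k}n_jv_j$, with integers $0\le n_j\le A^2$. Subadditivity and continuity give $\sqrt{g(y)}\le2A^22^{-k}\sqrt{g(x)}$. So all record limits satisfy (\ref{P}) with constants $K_1,\delta_1$ that depend only on $A$, and not on $\delta$.

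\textbf{Step 3.} Now take $\delta<\min(\beta,\delta_1)$, and $B>1$ with $B^{\delta_1-\delta}>K_1$. Every record limit has $g(B)>B^\delta$. Hence every small record $x$ satisfies $D(Bx)>B^\delta D(x)$, and so $(x,Bx]$ contains another record.

The set of records is closed in $(0,1/2]$. Applying the last statement to the largest record not exceeding a given small $x$, we find a record $z\in[x,Bx]$. Record limits are positive on $[1/B,1]$, so by compactness $D(z)\le CD(x)$. For $y\le x$ we obtain $D(y)\le(y/z)^\delta D(z)\le C(y/x)^\delta D(x)$. \eop

We have no analogue of Theorem 1 for point estimators, and use large deviations instead. For $g\in\mathcal V$ let $\mathbb H$ be the Cameron--Martin space of $G$. Its elements satisfy $h(0)=0$ and $|h(u)-h(v)|\le\|h\|\sqrt{g(u-v)}$. The set $\mathcal M(h)$ of maximisers of $h-g/2$ is therefore nonempty, compact, and contained in $\{g\le4\|h\|^2\}$. Define the nondecreasing function
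\[
I(x)=\inf\{\|h\|^2/2:\ h\in\mathbb H,\ \mathcal M(h)\not\subset(-x,x)\},\qquad x>0 .
\]
The function $h=\Sigma(\cdot,x)$ has $\|h\|^2=g(x)$, and $\mathcal M(h)=\{x\}$ by (\ref{shift}). Consequently
\begin{equation}\label{Ib}
\frac{g(x)}{8K}\le\frac{\ug(x)}8\le I(x)\le\frac{g(x)}2 .
\end{equation}

\textbf{Proposition 4.} \textit{Let $g\in\mathcal V$, and let $T_b$ be $\zeta(b^2g)$ or $\xi(b^2g)$. At each continuity point $x$ of $I$,}
\[
-b^{-2}\log\PP(|T_b|\ge x)\to I(x)\qquad(b\to\infty).
\]

\textbf{Proof.} Consider the separable Banach space of continuous functions $f$ with $f/(1+g)\to0$ at infinity, normed by $\sup|f|/(1+g)$. By Lemma 1, $G$ is a Gaussian element of this space. So $G/b$ satisfies the large deviation principle with speed $b^2$ and good rate function $\|h\|^2/2$, infinite off $\mathbb H$ \cite[\S3.4]{DS}.

We have $T_b=\tau_b(G/b)$, where $\tau_b(f)$ is the mean, or a mode, of the density proportional to $e^{b^2(f-g/2)}$. Suppose $f_b\to h\in\mathbb H$ as $b\to\infty$. Then $f_b-g/2\le-g/4$ outside a fixed compact set for large $b$. By Laplace's method, all limit points of $\tau_b(f_b)$ lie in the convex hull of $\mathcal M(h)$.

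For $\alpha<I(x)$, the compact set $\{\|h\|^2/2\le\alpha\}$ therefore has a neighbourhood on which $|\tau_b|<x$ for all large $b$. This gives $\limsup b^{-2}\log\PP(|T_b|\ge x)\le-I(x)$.

Conversely, let $v\in\mathcal M(h)$ with $|v|>x$, and let $0<\sigma<1$. By (\ref{shift}), the function $h_\sigma=(1-\sigma)h+\sigma\Sigma(\cdot,v)$ has $\mathcal M(h_\sigma)=\{v\}$. So $|\tau_b|>x$ on a neighbourhood of $h_\sigma$ for all large $b$. Letting $\sigma\to0$ and optimising over $h$ gives $\liminf b^{-2}\log\PP(|T_b|\ge x)\ge-I(x+)$. \eop

\textbf{Proof of Theorem 3.} By Proposition 3, (\ref{type}) holds. Fix $g\in\mathcal G$ and put $\lambda_b=\lambda(g,b)$. Proposition 4 shows that $\lambda_b\to0$ and
\begin{equation}\label{rv}
\Psi(x/\lambda_b)/b^2\to I(x)\in(0,\infty)
\end{equation}
for a dense set of $x$. We use the following fact \cite[VIII.8, Lemma 3]{Fel}. If $\Psi$ is monotone, $a_n\to\infty$, and $\Psi(a_nx)/n$ has a finite positive limit on a dense set of $x>0$, then $\Psi$ is regularly varying and the limit is a constant multiple of the corresponding power. Taking $b^2=n$, we obtain
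\[
I(x)=\kappa x^{2H}\qquad(x>0),
\]
where $2H$ is the index of $\Psi$. In particular $H$ does not depend on $g$.

From (\ref{Ib}) and $g(1)=1$ we get
\[
(4K)^{-1}x^{2H}\le g(x)\le4Kx^{2H}\qquad\text{for all }g\in\mathcal G,\ x>0 .
\]
So $0<H\le1$. For each fixed $r>1$ and all small $x$, the ratio $D(rx)/D(x)$ is within a factor $5K$ of $r^{2H}$. Iterating, using (\ref{P}) between consecutive scales, and then letting $r\to\infty$, we get $D(u)=|u|^{2H+o(1)}$. If $D(x_\varepsilon)=\varepsilon^2$, then Proposition 1 and convergence of types show that $\varphi_\varepsilon/x_\varepsilon$ is bounded away from $0$ and $\infty$. Hence $\varphi_\varepsilon=\varepsilon^{1/H+o(1)}$.

It remains to show that $g(u)=|u|^{2H}$ in each of the three cases. This gives $(\mathrm R_H)$, and Theorem 2 then identifies $T$.

\textbf{Case (i).} Let $p=\inf_{u\ne0}g(u)/|u|^{2H}>0$. Fix $a\in(1/2,1)$ and a small $\sigma>0$. Choose $x>0$ with $g(x)\le(1+\sigma)px^{2H}$, and take $h=a\Sigma(\cdot,x)$. By (\ref{shift}), $\mathcal M(h)$ consists of the minimisers of $(1-a)g(u)+ag(u-x)$. Since $2H\le1$, the function $|u|^{2H}$ is subadditive, and
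\[
(1-a)g(u)+ag(u-x)\ge p\big[(1-a)x^{2H}+(2a-1)|u-x|^{2H}\big].
\]
At $u=x$ the left side is at most $(1-a)(1+\sigma)px^{2H}$. So each $u\in\mathcal M(h)$ satisfies $|u-x|^{2H}\le\sigma x^{2H}/(2a-1)$, and therefore
\[
\kappa x^{2H}\Big(1-\frac\sigma{2a-1}\Big)\le I(|u|)\le\frac{\|h\|^2}2\le\frac{a^2(1+\sigma)p\,x^{2H}}2 .
\]
Let $\sigma\to0$ and then $a\to1/2$, to get $8\kappa\le p$. Now (\ref{Ib}) gives
\[
px^{2H}\le\ug(x)\le8\kappa x^{2H}\le px^{2H}\qquad\text{for all }x>0 .
\]
The infimum defining $\ug(x)$ is attained at some $v\ge x$, and $pv^{2H}\le g(v)=px^{2H}$ forces $v=x$. Thus $g(x)=px^{2H}$, and $p=g(1)=1$.

\textbf{Case (ii).} Write the spectral representation $g(u)=au^2+\int_{(0,\infty)}(1-\cos\omega u)\,m(d\omega)$. Since $g(u)\le4Ku^2$, Fatou's lemma gives $\int\omega^2dm<\infty$. Thus $g\in C^2$ and $au^2\le g(u)\le a_0u^2$, where $a_0=g''(0)/2$. As $x\to\infty$ we have $g(x)/x^2\to a$, so (\ref{Ib}) gives $\kappa\le a/2$.

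Each $h\in\mathbb H$ is Lipschitz with constant $\|h\|\sqrt{a_0}$. Hence $|g'(v)|\le2\|h\|\sqrt{a_0}$ for $v\in\mathcal M(h)$. Let $x\to0$, and take $h$ asymptotically optimal for $I(x)$, with $v\in\mathcal M(h)$ and $|v|\ge x$. Then $\|h\|\to0$, so $v\to0$ and $|g'(v)|\sim2a_0|v|$. It follows that $I(x)\ge(a_0/2-o(1))x^2$, that is, $\kappa\ge a_0/2$. Hence $a=a_0$ and $g(u)=u^2$.

\textbf{Case (iii).} Put $\xi^b=\xi(b^2g)$ and $\Lambda^b=\max(bG-b^2g/2)$. By Proposition 1 and the joint convergence, the law of $(\xi^b/\lambda_b,\Lambda^b)$ does not depend on $b$. The large deviation lower bound at $h=\Sigma(\cdot,1)$ gives, for small $\sigma>0$,
\[
\PP\big(|\xi^b-1|<\sigma,\ \Lambda^b>(1-\sigma)b^2/2\big)\ge e^{-b^2(1/2+o(1))}.
\]
Fix $r>0$, and put $t=br^{-H}$ and $y=r^{2H}/2$, so that $t^2y=b^2/2$. By (\ref{rv}) and regular variation of $\Psi$, we have $\lambda_t/\lambda_b\to r$. Consequently
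\[
\PP\Big(\sup_{|u-r|\le2r\sigma}\big(tG(u)-t^2g(u)/2\big)>(1-\sigma)t^2y\Big)\ge e^{-t^2(y+o(1))}.
\]
Compare this with the Borell--TIS upper bound, and let $t\to\infty$ and then $\sigma\to0$. We obtain $(y+g(r)/2)^2\le2yg(r)$, which says that $(y-g(r)/2)^2\le0$. So $g(r)=r^{2H}$. \eop

\textbf{Proof of the Corollary.} Statement (a) is $(\mathrm R_1)$. It implies the H\"older condition in (M), and by Theorem 2 it implies (b), (c) and (d). Under (b), Theorem 2 shows that some $\eta_H$ is normal. By (\ref{two}), $\PP(|\eta_H|\ge v/2)\ge\Phi(-v^H/2)$, which forces $H=1$. Under (c) or (d), $\Psi$ has index $2$ and Theorem 3(ii) applies. Finally, the BE has constant risk and is therefore minimax. Since $\xi_1=\zeta_1$, Theorem 2 shows that the two risks are asymptotically equal. \eop

\bigskip

\textbf{5. Examples.}

\emph{Cusps.} Let $S$ be smooth away from the integers. Near zero let it equal $at^\alpha$ for $t>0$ and $b|t|^\alpha$ for $t<0$, where $0<|\alpha|<1/2$ and $(a,b)\ne(0,0)$. Then $D(u)\sim\Gamma_\alpha^2|u|^{2\alpha+1}$, with the constant $\Gamma_\alpha$ of \cite{KKNH}. Theorem 2 gives the periodic form of their limit theorem. If $S(t)=|t|^{1/2}$ near zero, then $\mathcal F(N)\sim c\log N$. The Fisher information is infinite, but the estimators are asymptotically normal.

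\emph{An exact rate without a limit law.} Let $S(t)=\sum_{j\ge0}2^{-jH}\cos(2\pi2^jt)$ with $0<H<1$. Then $D(u)$ is of exact order $|u|^{2H}$, so by Proposition 1 all three errors have exact order $\varepsilon^{1/H}$. However, $\mathcal F$ is constant on each interval $[2^j,2^{j+1})$, while $\mathcal F(2^{j+1})/\mathcal F(2^j)\to4^{1-H}$. So $\mathcal F$ is not regularly varying, and the posterior error has no limit law under any normalisation. For $H\le1/2$, Theorem 3 shows that neither (B) nor (M) holds.

\emph{The boundary $H=0$.} Let $|c_k|^2=|k|^{-1}\log^{-2}(1+|k|)$ for $k\ne0$. The energy is finite, and $\mathcal F$ is regularly varying with index $2$. So $(\mathrm R_H)$ fails for every $H\in(0,1]$, and the posterior error has no limit law.

\bigskip

\textbf{6. Conclusions.}

For the delay of a periodic signal of finite energy in white noise, the posterior has a limit law exactly when the power spectrum is attracted to a stable law. The limit is then generated by $Z^{(H)}$ for some $H\in(0,1]$. Under (B) or (M), the same condition is necessary for the BE or the MLE alone when $H\le1/2$ or $H=1$. This covers all the new cusp laws of \cite{KKNH} and gives a criterion for asymptotic normality.

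For $1/2<H<1$ we obtain the exponent of the rate from either estimator alone, and the full converse for the MLE taken jointly with the likelihood ratio statistic. An analogue of Theorem 1 for $\zeta(g)$ or $\xi(g)$ would remove this last restriction for the corresponding estimator.

\end{document}
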